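\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\defined}{\triangleq}

\begin{document}
\title{A Secant-Line Proof of the Robustness of Privacy-Utility Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a privacy mechanism is evaluated on an empirical distribution and then applied to data from the true one. Wang, Diaz, Calmon and Sankar bounded the resulting change in leakage and utility when both are measured by an $f$-information with $f$ locally Lipschitz. This paper gives a short proof of their theorem. Replacing $f$ by a secant line turns the difference of two $f$-informations into three terms, each of which is bounded at once. The proof also removes one hypothesis and improves the constants. For the total variation and $\chi^2$-informations, it saves a factor of order $1/m$, where $m$ is the least marginal probability.
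\end{abstract}

\section{Introduction}

The leakage and the utility of an information-theoretic privacy mechanism depend on the distribution of the data. A designer who holds only a sample can compute them for the empirical distribution, and needs to know how far the computed values are from the true ones.

Wang and Calmon \cite{wang2017} studied this question for $\chi^2$-information. Wang, Diaz, Calmon and Sankar \cite[Theorem~1]{wang2018} then treated every $f$-information with $f$ locally Lipschitz, and obtained an explicit bound of order $n^{-1/2}$ for $n$ samples. The extended version \cite{diaz2020} covers further leakage measures. In both papers the bound rests on a continuity estimate for $f$-information. The proof in \cite{wang2018} first controls likelihood ratios along a Markov chain. It then estimates separately the change in the weights and the change in the argument of $f$, the latter by cross-multiplying two ratios and splitting the result further. The argument is run once for leakage and again for utility.

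Here we replace these steps by one observation. In a comparison of two $f$-informations, each pair of symbols involves only two values of $f$. Hence $f$ may be replaced, with no error, by the line through the two corresponding points of its graph. For a line all denominators cancel, so no difference of ratios has to be estimated. The resulting bound involves only the Lipschitz constant of $f$, and serves for both leakage and utility. It yields \cite[Theorem~1]{wang2018} in full, and the only result used without proof is Hoeffding's inequality.

The idea is related to the variational representation of $f$-divergences \cite{nguyen2010}, which Schoenebeck and Yu \cite{schoenebeck2020} applied to $f$-information learned from samples. That representation uses tangent lines and gives an inequality, whereas secants give an identity and need no convexity. The overall plan of combining continuity with an $\ell_1$ deviation bound is that of \cite{wang2018}. The statement of Lemma~\ref{lem:merge} and the standard splitting of a difference of product distributions also appear there.

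Section~\ref{sec:setup} fixes the notation and derives the deviation bound. Section~\ref{sec:pointwise} contains the main theorem. For completeness, Section~\ref{sec:uniform} treats the uniform guarantee of \cite[Theorem~2]{wang2018}, on which the main theorem does not depend. The appendices contain the remaining proofs.

\section{Problem Setup and Preliminaries}
\label{sec:setup}

\subsection{Privacy Mechanisms and Pre-Processing}

A private variable $S$ and an observed variable $X$ take values in finite sets $\mathcal{S}$ and $\mathcal{X}$. Their distribution is $P_{S,X}$, and $\hat{P}_{S,X}$ is the empirical distribution of $n$ i.i.d.\ samples from it. Put $M\defined|\mathcal{S}||\mathcal{X}|$.

As in \cite{wang2018}, rare symbols are merged before release. For $\gamma\geq0$, the map $\Pi_\gamma$ fixes each $x$ with $\hat{P}_X(x)\geq\gamma$ and sends all others to a new symbol $x_0$. The fixed symbols together with $x_0$ form the alphabet $\mathcal{X}_\gamma$. A mechanism $W=P_{Y_0|X_0}$ with discrete output is applied to $X_0=\Pi_\gamma(X)$, so that
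\begin{equation}
\label{eq:chain}
S\to X\to X_0\to Y_0 .
\end{equation}
In this chain the sample, and hence $\Pi_\gamma$, is held fixed. Distributions are written with $P$ when $(S,X)\sim P_{S,X}$ and with $\hat{P}$ when $(S,X)\sim\hat{P}_{S,X}$. The least marginal probabilities are
\begin{align*}
m_S&\defined\min_{s\in\mathcal{S}}\min\{P_S(s),\hat{P}_S(s)\},\\
m_X&\defined\min_{x\in\mathcal{X}_\gamma}\min\{P_{X_0}(x),\hat{P}_{X_0}(x)\}.
\end{align*}

\subsection{Deviation of the Empirical Distribution}

Write $\|P-Q\|\defined\sum_z|P(z)-Q(z)|$. By the triangle inequality, this distance does not increase when $P$ and $Q$ pass through the same channel, and in particular when marginals are taken.

Hoeffding's inequality \cite{hoeffding1963} states that the frequency of an event in $n$ i.i.d.\ trials exceeds its probability by $t>0$ or more with probability at most $e^{-2nt^2}$. Apply it with $t=\lambda\sqrt{M/n}$, where $\lambda\geq1$, to each of the $2^M$ sets $A\subseteq\mathcal{S}\times\mathcal{X}$. Since $\|P-Q\|=2\max_A(P(A)-Q(A))$, we obtain
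\begin{equation}
\label{eq:deviation}
\|\hat{P}_{S,X}-P_{S,X}\|\leq2\lambda\sqrt{M/n}
\end{equation}
outside an event of probability at most $2^Me^{-2\lambda^2M}\leq e^{-\lambda^2M}$. This union bound is standard. A sharper form is due to Weissman et al.\ \cite{weissman2003} and is used in \cite{diaz2020}.

\subsection{$f$-Informations}

Let $P$ be the distribution of a discrete pair $(U,V)$, with marginals $P_U$ and $P_V$. For $f:[0,\infty)\to\mathbb{R}$, set
\begin{equation}
I_f(P)\defined\sum_{u,v}P_U(u)P_V(v)\,f\!\left(\frac{P(u,v)}{P_U(u)P_V(v)}\right),
\end{equation}
with the convention $0/0=0$. It is customary to take $f$ convex with $f(1)=0$, but the main theorem needs neither property.

Let $L_{f,m}$ be the Lipschitz constant of $f$ on $[0,1/m]$, and let $K_{f,m}$ be the supremum of $|f|$ there. We call $f$ \emph{locally Lipschitz} if $L_{f,m}<\infty$ for all $m>0$. For $m=0$ the interval is read as $[0,\infty)$, and a bound with an infinite constant is trivially true.

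\section{Main Results}

\subsection{Pointwise Privacy Guarantees}
\label{sec:pointwise}

The theorem follows from two lemmas, proved in Appendices~\ref{app:secant} and~\ref{app:merge}. The first concerns two arbitrary joint distributions and involves no mechanism or Markov chain.

\begin{lem}
\label{lem:secant}
Let $P$ and $Q$ be distributions of $(U,V)$ with $P_U(u)\geq m$ and $Q_U(u)\geq m$ for all $u$. Then
\begin{equation}
|I_f(P)-I_f(Q)|\leq5L_{f,m}\|P-Q\|.
\end{equation}
\end{lem}

The second says that utility may be measured against either $X$ or $X_0$.

\begin{lem}
\label{lem:merge}
In the chain \eqref{eq:chain}, $I_f(P_{X,Y_0})=I_f(P_{X_0,Y_0})$.
\end{lem}

We can now state the main theorem. Its second assertion is \cite[Theorem~1]{wang2018}.

\begin{thm}
\label{thm:main}
Let $\lambda\geq1$. With probability at least $1-e^{-\lambda^2M}$, for all $\gamma\geq0$, all mechanisms $W$ and all locally Lipschitz $f$,
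\begin{align}
\label{eq:leak}
|I_f(\hat{P}_{S,Y_0})-I_f(P_{S,Y_0})|&\leq10L_{f,m_S}\lambda\sqrt{M/n},\\
\label{eq:util}
|I_f(\hat{P}_{X_0,Y_0})-I_f(P_{X,Y_0})|&\leq10L_{f,m_X}\lambda\sqrt{M/n}.
\end{align}
In particular, with probability at least $1-3e^{-4\lambda^2M/5}$, whenever $m_X\leq m_S$ the two left-hand sides are at most
\begin{equation*}
C_{f,m_S}\lambda\sqrt{20M/n}\quad\text{and}\quad C_{f,m_X}\lambda\sqrt{20M/n},
\end{equation*}
respectively, where $C_{f,u}\defined2K_{f,m_X}+(2u^{-1}+1)L_{f,m_X}$.
\end{thm}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Fix a sample satisfying \eqref{eq:deviation}. Each of the pairs $(S,Y_0)$ and $(X_0,Y_0)$ is obtained from $(S,X)$ by a channel that is the same under $P$ and $\hat{P}$. The two distributions of each pair are therefore at distance at most $2\lambda\sqrt{M/n}$. Lemma~\ref{lem:secant} for the first pair gives \eqref{eq:leak}. For the second pair, together with Lemma~\ref{lem:merge}, it gives \eqref{eq:util}.

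If $m_X\leq m_S$, then $L_{f,m_S}\leq L_{f,m_X}\leq C_{f,u}/3$ for $u\leq1$. The second assertion follows because $10/3<\sqrt{20}$ and $e^{-\lambda^2M}\leq3e^{-4\lambda^2M/5}$.
\end{proof}

\begin{example}
Let $m_S=m_X=m>0$. For total variation, $f(t)=|t-1|$, the constant in Lemma~\ref{lem:secant} is $5$, while $C_{f,m}\geq2/m$. For $\chi^2$-information, $f(t)=t^2-1$, it is $10/m$, while $C_{f,m}\geq4/m^2$.
\end{example}

\subsection{Uniform Privacy Guarantees}
\label{sec:uniform}

In this subsection $P$ is the true distribution of $(S,X)$ and $\hat{P}$ is any estimate of it. Let $\mathcal{L}(Q,F)$ and $\mathcal{U}(Q,F)$ be the leakage and the utility of a mechanism $F$ acting on $X$ when $(S,X)\sim Q$. With $\mathbb{F}$ the set of mechanisms having $|\mathcal{X}|+1$ outputs, the privacy-utility function in \cite[Theorem~2]{wang2018} is
\begin{equation*}
\mathsf{H}(Q;\epsilon)=\sup\{\mathcal{U}(Q,F):F\in\mathbb{F},\ \mathcal{L}(Q,F)\leq\epsilon\}.
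\end{equation*}
Given a family $\mathbb{Q}$ of distributions, put $\mathbb{Q}_r\defined\{Q\in\mathbb{Q}:\|Q-\hat{P}\|\leq r\}$. Call a mechanism \emph{admissible} if its leakage is at most $\epsilon$ throughout $\mathbb{Q}_r$. As in \cite{wang2018}, $F^*$ denotes an admissible mechanism maximizing $\inf_{Q\in\mathbb{Q}_r}\mathcal{U}(Q,F)$.

\begin{thm}
\label{thm:uniform}
Suppose that $P\in\mathbb{Q}_r$ and that
\begin{align*}
|\mathcal{L}(\hat{P},F)-\mathcal{L}(Q,F)|&\leq C_Lr^\alpha,\\
|\mathcal{U}(\hat{P},F)-\mathcal{U}(Q,F)|&\leq C_Ur^\alpha
\end{align*}
for all $Q\in\mathbb{Q}_r$ and $F\in\mathbb{F}$. If some $F\in\mathbb{F}$ has $\mathcal{L}(\hat{P},F)\leq\epsilon-C_Lr^\alpha$, then
\begin{multline}
\label{eq:uniform}
\mathsf{H}(P;\epsilon)-\mathcal{U}(P,F^*)\\
\leq\mathsf{H}(\hat{P};\epsilon+C_Lr^\alpha)-\mathsf{H}(\hat{P};\epsilon-C_Lr^\alpha)+2C_Ur^\alpha.
\end{multline}
\end{thm}

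The proof in Appendix~\ref{app:uniform} is that of \cite{wang2018} with suprema in place of maximizers, which makes the continuity and closedness assumptions there unnecessary. For $f$-informations, when $\hat{P}$ and all members of $\mathbb{Q}$ have marginals at least $m>0$, Lemma~\ref{lem:secant} supplies $\alpha=1$ and $C_L=C_U=5L_{f,m}$.

\begin{rem}
The statement in \cite{wang2018} asks only that $P\in\mathbb{Q}_{r_0}$ for a radius $r_0\geq r$ within which the H\"older conditions hold. Its proof uses $P\in\mathbb{Q}_r$, and this condition cannot be omitted. To see this, measure leakage and utility by the probabilities of guessing $S$ and $X$ from the output, and take $r_0=2$, $r=0$ and $\epsilon=3/4$. Let $S$ and $X$ be fair bits, equal under $\hat{P}$ and independent under $P$. Then $\mathsf{H}(P;\epsilon)=1$ and $\mathcal{U}(P,F^*)=\mathcal{L}(\hat{P},F^*)\leq3/4$, while the right-hand side of \eqref{eq:uniform} is zero.
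\end{rem}

\begin{thebibliography}{9}

\bibitem{wang2017}
H.~Wang and F.~P. Calmon, ``An estimation-theoretic view of privacy,'' in \emph{Proc. 55th Allerton Conf. on Communication, Control, and Computing}, 2017.

\bibitem{wang2018}
H.~Wang, M.~Diaz, F.~P. Calmon, and L.~Sankar, ``The utility cost of robust privacy guarantees,'' in \emph{Proc. IEEE Int. Symp. on Information Theory}, 2018, arXiv:1801.05926.

\bibitem{diaz2020}
M.~Diaz, H.~Wang, F.~P. Calmon, and L.~Sankar, ``On the robustness of information-theoretic privacy measures and mechanisms,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020, arXiv:1811.06057.

\bibitem{nguyen2010}
X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan, ``Estimating divergence functionals and the likelihood ratio by convex risk minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~11, pp.~5847--5861, 2010.

\bibitem{schoenebeck2020}
G.~Schoenebeck and F.-Y. Yu, ``Learning and strongly truthful multi-task peer prediction: A variational approach,'' arXiv:2009.14730, 2020.

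\bibitem{hoeffding1963}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{weissman2003}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger, ``Inequalities for the $L_1$ deviation of the empirical distribution,'' Hewlett-Packard Labs, Tech. Rep. HPL-2003-97, 2003.

\bibitem{batu2001}
T.~Batu, E.~Fischer, L.~Fortnow, R.~Kumar, R.~Rubinfeld, and P.~White, ``Testing random variables for independence and identity,'' in \emph{Proc. 42nd IEEE Symp. on Foundations of Computer Science}, 2001.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:secant}}
\label{app:secant}

\begin{proof}[\bf Proof of Lemma~\ref{lem:secant}]
Let $L=L_{f,m}<\infty$. Adding a constant to $f$ does not change $I_f(P)-I_f(Q)$, so assume $f(0)=0$. Then $|f(t)|\leq Lt$ on $[0,1/m]$.

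Fix $(u,v)$ and omit it from the notation. The ratios $p=P/(P_UP_V)$ and $q=Q/(Q_UQ_V)$ lie in $[0,1/m]$, since $P\leq P_V$ and $Q\leq Q_V$. Let $t\mapsto at+b$ be the line that agrees with $f$ at $p$ and $q$, taken horizontal if $p=q$. As $b=f(p)-ap=f(q)-aq$,
\begin{equation}
\label{eq:coefficients}
|a|\leq L,\qquad|b|\leq2L\min\{p,q\}.
\end{equation}
Substituting the line for $f$ cancels the denominators:
\begin{multline}
\label{eq:identity}
P_UP_Vf(p)-Q_UQ_Vf(q)\\
=a(P-Q)+bP_V(P_U-Q_U)+bQ_U(P_V-Q_V).
\end{multline}
Now $pP_V=P/P_U$ sums to at most $1$ over $v$, and $qQ_U=Q/Q_V$ sums to at most $1$ over $u$. Summing \eqref{eq:identity} over $(u,v)$ and using \eqref{eq:coefficients} therefore gives
\begin{multline*}
|I_f(P)-I_f(Q)|\\
\leq L\|P-Q\|+2L\|P_U-Q_U\|+2L\|P_V-Q_V\|,
\end{multline*}
which is at most $5L\|P-Q\|$.
\end{proof}

\begin{rem}
Although Theorem~\ref{thm:main} does not need it, the same identity gives the optimal constant $3$ in place of $5$ when $f$ is convex. Where $p=q$, take $a=f(p)/p$ and $b=0$ instead. Then $b\leq f(0)=0$ everywhere, because a convex function lies above its secant outside the interpolation interval. Thus $\sum_vbP_V$ and $\sum_ubQ_U$ lie in $[-2L,0]$. Since $P_U-Q_U$ and $P_V-Q_V$ sum to zero, we may add $L$ to these coefficients, and each $2L$ in the last display becomes $L$. For total variation, this factor $3$ is familiar from independence testing \cite{batu2001}.

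For optimality, take $f(t)=|t-1|$ and let $Q$ be uniform on $\{1,\ldots,k\}^2$ with $k\geq3$. Obtain $P$ by moving mass $\eta=k^{-2}$ from $(2,2)$ to $(1,1)$. Then $P-P_UP_V$ takes the values $\pm\eta(1-2/k)-\eta^2$ at these two points, and has modulus $\eta/k$ at $4(k-2)$ others. Hence $I_f(P)\geq6\eta(1-2/k)$, while $I_f(Q)=0$, $L=1$ and $\|P-Q\|=2\eta$. Letting $k\to\infty$ rules out every constant below $3$.
\end{rem}

\section{Proof of Lemma~\ref{lem:merge}}
\label{app:merge}

\begin{proof}[\bf Proof of Lemma~\ref{lem:merge}]
For $z\in\mathcal{X}_\gamma$, put
\begin{equation*}
g(z)=\sum_yP_{Y_0}(y)\,f\!\left(\frac{W(y|z)}{P_{Y_0}(y)}\right).
\end{equation*}
Given $X=x$, the output has distribution $W(\cdot|\Pi_\gamma(x))$. Hence $I_f(P_{X,Y_0})=\mathbb{E}[g(\Pi_\gamma(X))]=\mathbb{E}[g(X_0)]=I_f(P_{X_0,Y_0})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}
\label{app:uniform}

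\begin{proof}[\bf Proof of Theorem~\ref{thm:uniform}]
If $F\in\mathbb{F}$ has $\mathcal{L}(P,F)\leq\epsilon$, then $\mathcal{L}(\hat{P},F)\leq\epsilon+C_Lr^\alpha$, so
\begin{equation*}
\mathcal{U}(P,F)\leq\mathsf{H}(\hat{P};\epsilon+C_Lr^\alpha)+C_Ur^\alpha.
\end{equation*}
If $G\in\mathbb{F}$ has $\mathcal{L}(\hat{P},G)\leq\epsilon-C_Lr^\alpha$, then $G$ is admissible. Since $P\in\mathbb{Q}_r$ and $F^*$ is optimal,
\begin{equation*}
\mathcal{U}(P,F^*)\geq\inf_{Q\in\mathbb{Q}_r}\mathcal{U}(Q,G)\geq\mathcal{U}(\hat{P},G)-C_Ur^\alpha.
\end{equation*}
Taking suprema over $F$ and $G$ and subtracting gives \eqref{eq:uniform}.
\end{proof}

\end{document}
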